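\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Sym}{\mathbb{S}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\fro}[1]{\|#1\|_{\mathrm F}}
\newcommand{\op}[1]{\|#1\|_{\mathrm{op}}}
\newcommand{\ii}{\mathrm{i}}
\DeclareMathOperator{\tr}{tr}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}[section]

\title{On the Complexity of Sequential Quadratic Programming for\\ Squared-Variable Formulations of Semidefinite Programs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A semidefiniteness constraint $C(x)\succeq0$ can be replaced by the equation $C(x)=FF^\top$ with $F\in\R^{d\times d}$. The two formulations are known to have the same second-order points. We ask whether a method for equality constraints can solve the new formulation in a polynomial number of iterations, and we answer the question for sequential quadratic programming (SQP). With the exact Hessian, the answer is no. On a $2\times2$ semidefinite program in one variable, every choice of step lengths that keeps the multiplier positive definite and $F$ nonsingular needs $\Omega(\epsilon^{-1/5})$ iterations to reach accuracy $\epsilon$, which is exponential in the input length. If the $F$ block of the Hessian is multiplied by two, the answer is yes. From an infeasible start, with a constant step length and no barrier or centering term, SQP then needs $O(d^3\log^2(1/\epsilon))$ iterations on every problem with a convex quadratic objective and a concave quadratic $C$ that has a first-order point. No Slater, nondegeneracy, or strict complementarity condition is required.
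\end{abstract}

\section{Introduction}\label{sec:intro}

Let $f:\R^n\to\R$ and $C:\R^n\to\Sym^d$ be smooth, where $\Sym^d$ is the space of symmetric matrices of order $d$. The nonlinear semidefinite program
\begin{equation}\label{eq:nsdp}\tag{NSDP}
\min_{x\in\R^n}\ f(x)\quad\text{s.t.}\quad C(x)\succeq0
\end{equation}
becomes an equality constrained problem when we add a matrix of squared slack variables:
\begin{equation}\label{eq:ssv}\tag{SSV}
\min_{x\in\R^n,\ F\in\R^{d\times d}}\ f(x)\quad\text{s.t.}\quad C(x)=FF^\top .
\end{equation}
Ding and Wright \cite{DW25} proved that the points satisfying (weak) second-order necessary conditions for these two problems correspond exactly. Their aim was to make algorithms for equality constraints available for \eqref{eq:nsdp}, and they left open how well such algorithms perform. There are reasons for doubt. Even when \eqref{eq:nsdp} is linear, \eqref{eq:ssv} is nonconvex, it can have first-order points with indefinite multipliers, and its solutions are generally not isolated.

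This paper takes up the question for sequential quadratic programming (SQP), the basic method for equality constraints. At a point $(x,F)$ with multiplier estimate $\Lambda\in\Sym^d$, let $H$ be the Hessian of $f-\ip{\Lambda}{C}$, and consider the subproblem
\begin{equation}\label{eq:qp}\tag{QP$_\theta$}
\begin{aligned}
\min_{z\in\R^n,\ \Delta\in\R^{d\times d}}\quad & Df_x[z]+\tfrac12H[z,z]+\theta\tr(\Lambda\Delta\Delta^\top)\\
\text{s.t.}\quad & C(x)+DC_x[z]=FF^\top+F\Delta^\top+\Delta F^\top .
\end{aligned}
\end{equation}
Writing its multiplier as $\Lambda+\Gamma$, the method moves to $(x,F,\Lambda)+\alpha(z,\Delta,\Gamma)$ for a step length $\alpha$. The value $\theta=1$ gives the \emph{exact Hessian} of the Lagrangian of \eqref{eq:ssv}. We refer to $\theta=2$ as the \emph{doubled Hessian}.

Following \cite{DW25}, we write ``1P'' for a point satisfying first-order conditions and ``2NP'' for a point satisfying second-order necessary conditions. Complexity is measured in iterations, each of which solves one linear system in exact arithmetic.

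\paragraph{Main result} Our main result, Theorem~\ref{th:main}, can be summarized as follows.
\begin{quote}
Suppose that $f$ is convex quadratic, that $C$ is concave quadratic, and that \eqref{eq:nsdp} has a 1P. Start from any $x_0$, with $F_0$ and $\Lambda_0$ sufficiently large multiples of the identity. Then SQP with the doubled Hessian and a constant step length reduces the constraint violation and the objective error to $\epsilon$, relative to the scale of the starting point, in $O(d^3\log^2(1/\epsilon))$ iterations.
\end{quote}
The hidden constant is absolute. In particular, it does not depend on $n$ or on the conditioning of the constraints. The method uses no barrier, centering term, merit function, feasibility restoration, or negative-curvature step. To our knowledge, this is the first bound polynomial in $d$ and $\log(1/\epsilon)$ for a method of this kind applied to \eqref{eq:ssv}, even in the case of linear programming.

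\underline{The Factor of Two.} Complementarity can be written as $\Lambda F=0$ or, when $\Lambda\succeq0$, as $F^\top\Lambda F=0$. The exact Hessian gives a Newton step for the first equation, and the doubled Hessian gives a Newton step for the second. Suppose that short steps from $F=\Lambda=I$ have reduced the initial infeasibility by a factor $\nu$. In the second case, all eigenvalues of $F^\top\Lambda F$ are close to $\nu$. In the first case, $\Lambda F$ is close to $\nu I$, and the eigenvalues of $F^\top\Lambda F$ can be as small as $\nu^2$. The iterates then approach the boundary of the semidefinite cone while they still have far to travel along it.

\paragraph{A Contrast: The Exact Hessian} The factor of two changes the complexity of the method.

\underline{Convergence.} For affine $C$, Theorem~\ref{th:exact} shows that SQP with the exact Hessian also converges globally, in $O(\epsilon^{-2})$ iterations for fixed $d$.

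\underline{Lower Bound.} A power of $1/\epsilon$ cannot be avoided. Consider
\begin{equation}\label{eq:ex}\tag{EX}
\min_{x\in\R}\ x\quad\text{s.t.}\quad\begin{bmatrix}x&\epsilon\\ \epsilon&\epsilon\end{bmatrix}\succeq0,
\end{equation}
with starting point $(x,F,\Lambda)=(0,I,I)$. Theorem~\ref{th:lower} shows that the constraint is still violated by $\epsilon/3$ after $\Omega(\epsilon^{-1/5})$ iterations. This holds for \emph{every} sequence of step lengths that keeps $\Lambda$ positive definite and $F$ nonsingular along each step, so no line search with these safeguards can help. For $\epsilon=2^{-L}$, the exact Hessian needs $2^{\Omega(L)}$ iterations, while the doubled Hessian needs $O(L^2)$ from the same point.

\subsection{Related work}

\paragraph{Squared variables} Most work on these formulations compares optimality conditions. See \cite{LFF18,DW25} for semidefinite constraints, \cite{LF26} for the exponential cone, and \cite{LKB25} for general parametrizations. For scalar inequalities, Ding and Wright \cite{DW23} also compare \emph{approximate} second-order points. This allows complexity bounds for equality constraints, such as those of \cite{SEA19,XW21}, to be transferred. Those bounds are polynomial in $1/\epsilon$ and depend on the regularity of the constraint Jacobian.

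The closest antecedent of our work is the SQP method for linear programming in \cite{DW23}. It uses the exact Hessian and keeps the slacks and multipliers positive. Its linear system is compared there with that of primal-dual interior-point methods, and it performs well in experiments. We know of no complexity analysis for it.

\paragraph{Affine scaling} If $\Delta$ is eliminated from \eqref{eq:qp} with $\theta=2$, the linearized change in $(FF^\top,\Lambda)$ is the interior-point direction of \cite{HRVW96,KSH97,Mon97} with the centering term removed. Our main result therefore belongs to the theory of primal-dual affine scaling. Monteiro, Adler, and Resende \cite{MAR90} showed for linear and convex quadratic programs that short affine-scaling steps from a feasible central point give a bound quadratic in $\log(1/\epsilon)$. Our use of short steps comes from their paper. Feasible methods for linear semidefinite programs were analyzed in \cite{KRT98}, and long steps can fail \cite{MV99}. Our comparison of an iterate with a convex combination of an earlier iterate and a solution is adapted from infeasible interior-point methods \cite{Miz94,Zha98}.

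Those analyses rely on the constraint residuals being linear in the variables. In SQP they are not, and every step creates new infeasibility that is never corrected separately. We control the accumulated error by using the fact that its primal part is positive semidefinite. Our bound is weaker than the $O(\sqrt d\log(1/\epsilon))$ bound for barrier methods \cite{NN94}. Its interest is that it holds for SQP on \eqref{eq:ssv}.

\paragraph{Negative results} W\"achter and Biegler \cite{WB00} gave a nonconvex problem on which methods that linearize the constraints and keep the slacks positive fail to converge. Problem \eqref{eq:ex} is convex and strictly feasible, and its solution is nondegenerate and strictly complementary. On the curve $\Lambda F=\nu I$ we have $FF^\top=\nu^2\Lambda^{-2}$, which is the centrality condition for the inverse barrier $\tr\Lambda^{-1}$. Inverse barrier methods for linear programming were studied in \cite{HRT94}, where the upper bounds obtained are not polynomial.

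\subsection{Notation}
We use the trace inner product on matrices, and write $\fro\cdot$, $\op\cdot$, and $\|\cdot\|_*$ for the Frobenius, operator, and nuclear norms. For quadratic $C$ we set $Q[z,w]:=-\frac12D^2C[z,w]$ and $Q[z]:=Q[z,z]$, so that
\[
C(x+z)=C(x)+DC_x[z]-Q[z],\qquad H[z,w]=D^2f[z,w]+2\ip{\Lambda}{Q[z,w]}.
\]
We also abbreviate $D^2f[z]:=D^2f[z,z]$. The map $C$ is \emph{concave} if $Q[z]\succeq0$ for all $z$. In that case each $P\succeq0$ defines a seminorm $|z|_P:=\ip{P}{Q[z]}^{1/2}$, and polarization gives
\begin{equation}\label{eq:cs}
|\ip{P'}{Q[z,w]}|\le|z|_P\,|w|_P\qquad\text{whenever }-P\preceq P'\preceq P.
\end{equation}
The subscript $+$ denotes the next iterate.

\subsection{Outline}
Section~\ref{sec:sqp} defines the iteration and derives identities valid for every $\theta$. Section~\ref{sec:double} proves the polynomial bound for the doubled Hessian. Section~\ref{sec:exact} proves the upper and lower bounds for the exact Hessian. Appendices~\ref{app:A} and~\ref{app:B} each prove one technical lemma.

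\section{The SQP iteration}\label{sec:sqp}

We first define the problem class and the method.

\begin{definition}[Normalized convex quadratic problem]\label{def:problem}
We say that \eqref{eq:nsdp} is \emph{convex quadratic} if $f$ and $C$ are polynomials of degree at most two, $f$ is convex, and $C$ is concave. It is \emph{normalized at $x_0$} if it has a 1P $(x_*,\Lambda_*)$, that is,
\[
\nabla f(x_*)=DC_{x_*}^*(\Lambda_*),\quad C(x_*)\succeq0,\quad\Lambda_*\succeq0,\quad\Lambda_*C(x_*)=0,
\]
such that
\begin{equation}\label{eq:norm}\tag{N}
\Lambda_*\preceq2I,\qquad C(x_*)+Q[x_*-x_0]\preceq2I .
\end{equation}
\end{definition}

We assume these properties from now on. Any problem with a 1P satisfies \eqref{eq:norm} after $C$ is replaced by $C/\xi$ and $f$ by $f/(\xi\zeta)$, for large enough $\xi$ and $\zeta$. This scaling is equivalent to starting from $F_0=\sqrt\xi I$ and $\Lambda_0=\zeta I$. In Theorem~\ref{th:main}, these two numbers affect the iteration count only through their logarithms.

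\begin{definition}[SQP and admissible steps]\label{def:sqp}
Fix $\theta>0$ and start from $(x_0,F_0,\Lambda_0)=(x_0,I,I)$. At iteration $j$, let $(z_j,\Delta_j)$ be any solution of \eqref{eq:qp}, with multiplier $\Lambda_j+\Gamma_j$. Choose $\alpha_j\in(0,1]$ and set
\[
(x_{j+1},F_{j+1},\Lambda_{j+1})=(x_j,F_j,\Lambda_j)+\alpha_j(z_j,\Delta_j,\Gamma_j).
\]
The step is \emph{admissible} if $\Lambda_{j+1}\succ0$ and $F_j+t\Delta_j$ is nonsingular for all $t\in[0,\alpha_j]$.
\end{definition}

For diagonal matrices, admissibility means that the slacks and multipliers stay positive. With an iterate and its step we associate
\[
X:=FF^\top,\quad R:=X-C(x),\quad r:=\nabla f(x)-DC_x^*(\Lambda),
\]
\[
W:=F\Delta^\top+\Delta F^\top,\quad E:=\Lambda^{-1/2}\Gamma\Lambda^{-1/2}.
\]
We put $X_*:=C(x_*)$, so that $R_*=0$ and $r_*=0$, and we define $\nu_j:=\prod_{l<j}(1-\alpha_l)$.

\begin{lemma}\label{lem:step}
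If $\Lambda\succ0$ and $F$ is nonsingular, then \eqref{eq:qp} has a solution. Every solution satisfies, for all $w\in\R^n$,
\begin{equation}\label{eq:newton}
H[z,w]-\ip{\Gamma}{DC_x[w]}=-\ip rw,\qquad DC_x[z]=W+R,\qquad\theta\Lambda\Delta+(\Lambda+\Gamma)F=0 .
\end{equation}
Consequently,
\begin{gather}
\Lambda_+=\Lambda^{1/2}(I+\alpha E)\Lambda^{1/2},\qquad F_+=\Lambda^{-1/2}\big(I-\tfrac\alpha\theta(I+E)\big)\Lambda^{1/2}F,\label{eq:update}\\
R_+=(1-\alpha)R+\alpha^2(\Delta\Delta^\top+Q[z]),\qquad\ip{r_+}w=(1-\alpha)\ip rw+2\alpha^2\ip\Gamma{Q[z,w]}.\label{eq:res}
\end{gather}
\end{lemma}

\begin{proof}
The map $\Delta\mapsto W$ is onto $\Sym^d$, so \eqref{eq:qp} is a feasible convex quadratic program. It has a solution unless $Df_x[z]\ne0$ along some feasible direction $(z,\Delta)$ of zero curvature. Such a direction has $\Delta=0$, $D^2f[z,\cdot]=0$, $Q[z,\cdot]=0$, and $DC_x[z]=0$. Hence $C(x_*+tz)=C(x_*)$ and $f(x_*+tz)=f(x_*)+tDf_x[z]$ for all $t$. Since $x_*$ is optimal by convexity, $Df_x[z]=0$.

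The equations \eqref{eq:newton} are the optimality conditions of \eqref{eq:qp}. The third one gives \eqref{eq:update}. Expanding $R_+$ and $r_+$ in $\alpha$ and using the first two gives \eqref{eq:res}.
\end{proof}

For the rest of this section, suppose that the first $j$ steps are admissible and have lengths less than $1$. For $i\le j$, define the accumulated errors $R_{ij}:=R_j-(\nu_j/\nu_i)R_i$ and $r_{ij}:=r_j-(\nu_j/\nu_i)r_i$. By \eqref{eq:res},
\begin{equation}\label{eq:acc}
R_{ij}=\sum_{l=i}^{j-1}\frac{\nu_j\alpha_l^2}{\nu_{l+1}}\big(\Delta_l\Delta_l^\top+Q[z_l]\big)\succeq0,\qquad
\ip{r_{ij}}w=2\sum_{l=i}^{j-1}\frac{\nu_j\alpha_l^2}{\nu_{l+1}}\ip{\Gamma_l}{Q[z_l,w]} .
\end{equation}
For two indices $a$ and $b$, either of which may be $*$, define
\[
s(a,b):=\ip{\Lambda_a}{X_b+Q[x_a-x_b]}+\ip{\Lambda_b}{X_a+Q[x_a-x_b]}.
\]
Every term here is nonnegative. From \eqref{eq:norm} and $Q[x_j-x_*]\preceq2Q[x_j-x_0]+2Q[x_0-x_*]$, we have
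\begin{equation}\label{eq:s0}
s(0,*)\le8d,\qquad s(j,*)\le4s(0,j)+8d .
\end{equation}
The next two lemmas are used to bound the iterates and the steps, respectively.

\begin{lemma}\label{lem:three}
Let $i\le j$, $\tau:=\nu_j/\nu_i$, and $(\bar x,\bar\Lambda):=\tau(x_i,\Lambda_i)+(1-\tau)(x_*,\Lambda_*)$. Define
\[
\Theta_{ij}:=\tau s(i,j)+(1-\tau)s(j,*)+\ip{\Lambda_j}{R_{ij}}+D^2f[x_j-\bar x],
\]
a sum of nonnegative terms. Then
\[
\Theta_{ij}=\ip{\Lambda_j}{X_j}+\tau^2\ip{\Lambda_i}{X_i}+\tau(1-\tau)s(i,*)+\ip{\bar\Lambda}{R_{ij}}+\ip{r_{ij}}{x_j-\bar x}.
\]
\end{lemma}

\begin{proof}
Expand the quadratic function $f-\ip{\Lambda_a}C$ around $x_a$ and evaluate it at $x_b$. Since $C(x_b)=X_b-R_b$, we obtain
\begin{multline}\label{eq:taylor}
\ip{\Lambda_a}{X_b+Q[x_a-x_b]}+\tfrac12D^2f[x_a-x_b]\\
=f(x_b)-f(x_a)+\ip{\Lambda_a}{C(x_a)}+\ip{r_a}{x_a}+\ip{\Lambda_a}{R_b}-\ip{r_a}{x_b}.
\end{multline}
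Give the points $j$, $i$, $*$ the weights $1$, $-\tau$, $\tau-1$. Multiply \eqref{eq:taylor} by the weights of $a$ and $b$, and sum over the nine pairs. The weights sum to zero, so terms that depend on only one index cancel. The right-hand side becomes $\ip{\Lambda_j-\bar\Lambda}{R_{ij}}-\ip{r_{ij}}{x_j-\bar x}$. Because $\ip{\Lambda_*}{X_*}=0$, the left-hand side becomes
\[
\ip{\Lambda_j}{X_j}+\tau^2\ip{\Lambda_i}{X_i}-\tau s(i,j)-(1-\tau)s(j,*)+\tau(1-\tau)s(i,*)-D^2f[x_j-\bar x].\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:shift}
At iteration $j$, with the index omitted, let $u:=\nu(x_0-x_*)$, $P:=\nu(I-\Lambda_*)$, and
\begin{align*}
Y&:=R_{0j}+\nu\big(I+Q[x_0-x]\big)-\nu\big(X_*+Q[x_*-x]\big),\\
\ell(w)&:=\ip{r_{0j}}w+2\nu\ip I{Q[x_0-x,w]}-2\nu\ip{\Lambda_*}{Q[x_*-x,w]}-2\ip\Lambda{Q[u,w]}.
\end{align*}
Then $\ip{\Gamma+P}{W+Y}=H[z+u,z+u]+\ell(z+u)$.
\end{lemma}

\begin{proof}
We have $R=R_{0j}+\nu(R_0-R_*)$ and $r=r_{0j}+\nu(r_0-r_*)$. Expanding the values of $C$ and $DC$ at $x_0$ and $x_*$ around $x$ gives
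\[
R=Y-DC_x[u],\qquad\ip rw=H[u,w]-\ip P{DC_x[w]}+\ell(w).
\]
The first two equations of \eqref{eq:newton} therefore read $\ip{\Gamma+P}{DC_x[w]}=H[z+u,w]+\ell(w)$ and $DC_x[z+u]=W+Y$. Take $w=z+u$.
\end{proof}

\section{The doubled Hessian}\label{sec:double}

Throughout this section $\theta=2$. We prove the complexity bound in Section~\ref{sec:poly} and specialize it in Section~\ref{sec:appl}.

\subsection{Polynomial complexity of SQP on \eqref{eq:ssv}}\label{sec:poly}

We measure the size of a step by the computable quantity
\[
\kappa_j:=\max\Big\{1+\op{E_j},\ \big(\ip{\Lambda_j}{\Delta_j\Delta_j^\top+Q[z_j]}/\nu_j\big)^{1/2}\Big\}.
\]
The only requirement on the first $j$ step lengths will be
\begin{equation}\label{eq:sl}\tag{SL}
\sum_{l<j}(\alpha_l\kappa_l)^2\le\frac1{1500\,d}.
\end{equation}
Two lemmas lead to Theorem~\ref{th:main}. The first shows that under \eqref{eq:sl} the accumulated errors stay small relative to the current iterate.

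\begin{lemma}\label{lem:inv}
If \eqref{eq:sl} holds, then the first $j$ steps are admissible, and for all $i\le j$:
\begin{enumerate}
\item[(a)] $\frac12\nu_jI\preceq F_j^\top\Lambda_jF_j\preceq2\nu_jI$;
\item[(b)] $\Theta_{0j}\le27d\nu_j$, \ $s(j,*)\le116d\nu_j$, \ and \ $s(i,j)\le243d\nu_i$;
\item[(c)] $\Lambda_*\preceq486d\Lambda_j$, \ $(\nu_j/\nu_i)\Lambda_i\preceq486d\Lambda_j$, \ and \ $\Lambda_j\preceq486d\Lambda_i$;
\item[(d)] $R_{0j}\preceq X_j$, \ and \ $|\ip{r_{0j}}w|\le\sqrt{\nu_j}\,|w|_{\Lambda_j}$ for all $w$.
\end{enumerate}
\end{lemma}

\begin{proof}
We use induction on $j$. The case $j=0$ follows from \eqref{eq:norm} and \eqref{eq:s0}. Suppose that the claims hold at all indices $l<j$. By \eqref{eq:sl}, $\alpha_l\kappa_l\le\frac14$. Hence \eqref{eq:update} shows that step $l$ is admissible, with $\Lambda_{l+1}\succeq\frac34\Lambda_l$ and $\nu_{l+1}\ge\frac34\nu_l$.

\smallskip\noindent\underline{\textbf{Proof of (a).}} All the middle factors in \eqref{eq:update} are polynomials in $E$, so
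\[
F_+^\top\Lambda_+F_+=F^\top\Lambda^{1/2}\,\psi(E)\,\Lambda^{1/2}F,\qquad\psi(t):=(1+\alpha t)\big(1-\tfrac\alpha2(1+t)\big)^2 .
\]
Because $\theta=2$, the term linear in $\alpha$ does not depend on $t$:
\[
\psi(t)=1-\alpha+\alpha^2\big(\tfrac14(1+t)^2-t(1+t)\big)+\tfrac14\alpha^3t(1+t)^2 .
\]
For $1+|t|\le\kappa$ it follows that $|\psi(t)-(1-\alpha)|\le2(1-\alpha)(\alpha\kappa)^2$. Thus the eigenvalues of $F_j^\top\Lambda_jF_j/\nu_j$ lie between $\prod_{l<j}(1-2\alpha_l^2\kappa_l^2)$ and $\prod_{l<j}(1+2\alpha_l^2\kappa_l^2)$, which proves (a).

For $l\le j$, part (a) gives $X_l\succeq\frac12\nu_l\Lambda_l^{-1}$. Therefore every $P\succeq0$ satisfies
\begin{equation}\label{eq:dom}
P\preceq\tr(\Lambda_l^{-1}P)\,\Lambda_l,\qquad\tr(\Lambda_l^{-1}P)\le2\ip P{X_l}/\nu_l .
\end{equation}

\noindent\underline{\textbf{Bounds on the accumulated errors.}} If $0\preceq P\preceq486d\Lambda_l$ for all $i\le l<j$, then \eqref{eq:acc} and \eqref{eq:sl} give
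\begin{equation}\label{eq:Rerr}
\ip P{R_{ij}}\le\tfrac43\cdot486d\,\nu_j\sum_{l<j}(\alpha_l\kappa_l)^2\le\tfrac12\nu_j .
\end{equation}
By (c) at the earlier indices, this applies to $P=\Lambda_*$ and to $P=(\nu_j/\nu_i)\Lambda_i$. Hence $\ip{\bar\Lambda}{R_{ij}}\le\nu_j$ in Lemma~\ref{lem:three}.

For $l<j$, part (c) at index $j-1$ gives $(\nu_j/\nu_l)\Lambda_l\preceq486d\Lambda_{j-1}\preceq648d\Lambda_j$. Since $-\kappa_l\Lambda_l\preceq\Gamma_l\preceq\kappa_l\Lambda_l$, it follows from \eqref{eq:cs} that
\[
|\ip{\Gamma_l}{Q[z_l,w]}|\le\kappa_l|z_l|_{\Lambda_l}|w|_{\Lambda_l}\le\kappa_l^2\,\nu_l\sqrt{648d/\nu_j}\;|w|_{\Lambda_j}.
\]
Substituting into \eqref{eq:acc}, we obtain
\begin{equation}\label{eq:rerr}
|\ip{r_{ij}}w|\le\frac83\cdot\frac{\sqrt{648d\,\nu_j}}{1500d}\,|w|_{\Lambda_j}\le\sqrt{\nu_j}\,|w|_{\Lambda_j}.
\end{equation}

\noindent\underline{\textbf{Proof of (b).}} With the notation of Lemma~\ref{lem:three}, convexity gives
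\[
|x_j-\bar x|_{\Lambda_j}^2\le\tau|x_j-x_i|_{\Lambda_j}^2+(1-\tau)|x_j-x_*|_{\Lambda_j}^2\le\Theta_{ij}.
\]
That lemma, part (a), and the two error bounds now yield
\[
\Theta_{ij}\le4d\nu_j+\tau s(i,*)+\nu_j+\tfrac12(\nu_j+\Theta_{ij}),\qquad\text{so}\qquad\Theta_{ij}\le11d\nu_j+2\tau s(i,*).
\]
For $i=0$, \eqref{eq:s0} gives $\Theta_{0j}\le27d\nu_j$, and then
\[
s(j,*)\le(1-\nu_j)s(j,*)+\nu_j\big(4s(0,j)+8d\big)\le4\Theta_{0j}+8d\nu_j\le116d\nu_j .
\]
For any $i\le j$ we now know that $s(i,*)\le116d\nu_i$. Thus $\tau s(i,j)\le\Theta_{ij}\le243d\nu_j$, which completes (b).

\smallskip\noindent\underline{\textbf{Proof of (c) and (d).}} Part (c) follows from (b) and \eqref{eq:dom}. Its last inequality allows us to take $P=\Lambda_j$ in \eqref{eq:Rerr}, so $R_{0j}\preceq\frac12\nu_j\Lambda_j^{-1}\preceq X_j$. The rest of (d) is \eqref{eq:rerr}.
\end{proof}

The second lemma shows that the steps never become large. We prove it in Appendix~\ref{app:A}.

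\begin{lemma}\label{lem:kappa}
There is an absolute constant $M$ such that \eqref{eq:sl} implies $\kappa_j\le Md$.
\end{lemma}

\begin{theorem}\label{th:main}
Let \eqref{eq:nsdp} be convex quadratic and normalized at $x_0$, and let $\theta=2$. If \eqref{eq:sl} holds, then the first $j$ steps are admissible and, with $R_0=I-C(x_0)$,
\begin{align}
C(x_j)&\succeq-\nu_jR_0,\label{eq:feas}\\
|f(x_j)-f(x_*)|&\le\nu_j\big(143d+2\|R_0\|_*+D^2f[x_0-x_*]\big).\label{eq:obj}
\end{align}
Moreover, there is an absolute constant $c>0$ such that \eqref{eq:sl} holds whenever $\sum_{l<j}\alpha_l^2\le c/d^3$. In particular, for $\epsilon\in(0,1)$,
\[
N=\big\lceil c^{-1}d^3\log^2(1/\epsilon)\big\rceil
\]
steps of constant length $\alpha=\sqrt{c/(d^3N)}$ give $\nu_N\le\epsilon$.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:inv}(d), $C(x_j)+\nu_jR_0=X_j-R_{0j}\succeq0$, which is \eqref{eq:feas}. Taking $a=*$ and $b=j$ in \eqref{eq:taylor}, we get
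\[
f(x_j)-f(x_*)+\nu_j\ip{\Lambda_*}{R_0}=\ip{\Lambda_*}{X_j-R_{0j}+Q[x_j-x_*]}+\tfrac12D^2f[x_j-x_*].
\]
The first term on the right lies between $0$ and $s(j,*)\le116d\nu_j$. Writing $\bar x=x_*+\nu_j(x_0-x_*)$, the second lies between $0$ and
\[
D^2f[x_j-\bar x]+D^2f[\bar x-x_*]\le27d\nu_j+\nu_j^2D^2f[x_0-x_*].
\]
Since $|\ip{\Lambda_*}{R_0}|\le2\|R_0\|_*$, we obtain \eqref{eq:obj}.

Let $c:=1/(1500M^2)$ and suppose that $\sum_{l<j}\alpha_l^2\le c/d^3$. If \eqref{eq:sl} holds at some index $i<j$, then Lemma~\ref{lem:kappa} gives $\kappa_l\le Md$ for all $l\le i$, so \eqref{eq:sl} holds at index $i+1$. By induction it holds at index $j$. Finally, for the constant step length, $\nu_N\le e^{-\alpha N}=\exp(-\sqrt{cN/d^3})\le\epsilon$.
\end{proof}

\begin{remark}
The accuracy need not be fixed in advance. Suppose that \eqref{eq:sl} holds for all $j$ and that $\sum_j\alpha_j=\infty$. Then $\nu_j\to0$, and $\tr X_j+\tr\Lambda_j\le s(0,j)\le27d$. Lemma~\ref{lem:inv} gives $\Lambda_jF_j\to0$ and $r_j\to0$. Since $\Delta_l\Delta_l^\top+Q[z_l]\preceq2\kappa_l^2X_l$, dominated convergence in \eqref{eq:acc} gives $R_j\to0$. Every limit point is therefore a 1P of \eqref{eq:ssv} with $\Lambda\succeq0$, and hence a 2NP and a global solution.
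\end{remark}

\subsection{Applications: Scalar Slacks and Nuclear Norm Minimization}\label{sec:appl}

Suppose that $C(x)$ is diagonal, with entries $c_1(x),\dots,c_d(x)$. By \eqref{eq:newton}, $F_j$ and $\Lambda_j$ stay diagonal, and the method is SQP for the classical formulation $c_i(x)=v_i^2$. Theorem~\ref{th:main} then gives a polynomial bound for linear programs and for convex quadratically constrained quadratic programs. The only change to the standard subproblem is that the Hessian entry $2\Lambda_{ii}$ for $v_i$ becomes $4\Lambda_{ii}$.

Next, consider minimizing a least-squares loss plus a positive multiple of the nuclear norm over $\R^{d_1\times d_2}$. As recalled in \cite[Section~2.3]{DW25}, this is equivalent to minimizing a convex quadratic over the semidefinite cone of order $d=d_1+d_2$. The minimum is attained, so there is a 1P. Theorem~\ref{th:main} applies with $C$ the identity map, and needs no assumption on the measurements or on the rank of the solution.

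\section{The exact Hessian}\label{sec:exact}

Throughout this section $\theta=1$. By the third equation of \eqref{eq:newton},
\begin{equation}\label{eq:LF}
\Lambda_+F_+=(1-\alpha)\Lambda F+\alpha^2\Gamma\Delta .
\end{equation}

\subsection{Global convergence}

\begin{theorem}\label{th:exact}
Let \eqref{eq:nsdp} be convex quadratic and normalized at $x_0$, with $C$ affine. There is $c_d>0$, depending only on $d$, with the following property. If $\sum_{l<j}(\alpha_l/\nu_l)^2\le c_d$, then the first $j$ steps are admissible and
\begin{equation}\label{eq:exactinv}
\op{\Lambda_jF_j-\nu_jI}\le\tfrac12\nu_j,\qquad\|R_j-\nu_jR_0\|_*\le\nu_j,\qquad r_j=\nu_jr_0 .
\end{equation}
In particular, $N$ steps with $\alpha_l=\nu_l\sqrt{c_d/N}$ give $\nu_N\le(c_dN)^{-1/2}$.
\end{theorem}

\begin{proof}
We use induction on $j$, with $O(\cdot)$ constants that depend only on $d$. Suppose that $\Lambda\succ0$ and \eqref{eq:exactinv} hold at index $j$, which we omit. Lemma~\ref{lem:three} with $i=0$ gives
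\[
\nu(\tr X+\tr\Lambda)\le\ip{\Lambda F}F+11d\nu\le\tfrac32\nu\sqrt{d\tr X}+11d\nu .
\]
Hence $F$ and $\Lambda$ are $O(1)$. Since $(\Lambda F)^{-1}=O(1/\nu)$, both $F^{-1}$ and $\Lambda^{-1}$ are $O(1/\nu)$.

Put $\sigma:=\fro{\Lambda^{1/2}\Delta}$. Then $\Delta$ and $W$ are $O(\sigma/\sqrt\nu)$. By \eqref{eq:newton},
\[
\Gamma=-\Lambda(F+\Delta)F^{-1}=O\big((1+\sigma)/\nu\big),\qquad\ip\Gamma W=2\ip{\Gamma F}\Delta=-2\sigma^2+O(\sigma).
\]
In Lemma~\ref{lem:shift} we have $\ell=0$, and $P$ and $Y$ are $O(\nu)$. Thus $0\le\ip{\Gamma+P}{W+Y}\le-2\sigma^2+O(1+\sigma)$, so $\sigma=O(1)$. It follows that
\[
\Delta\Delta^\top,\qquad\Gamma\Delta=-F^{-\top}(F+\Delta)^\top\Lambda\Delta,\qquad I+E=-\Lambda^{1/2}\Delta(\Lambda F)^{-1}\Lambda^{1/2}
\]
are all $O(1/\nu)$. For small $c_d$, step $j$ is therefore admissible by \eqref{eq:update}. By \eqref{eq:res} and \eqref{eq:LF}, it changes $R/\nu$ and $\Lambda F/\nu$ by $O(\alpha^2/\nu^2)$ and leaves $r/\nu$ unchanged. Summing over the steps proves \eqref{eq:exactinv} at index $j+1$ when $c_d$ is small enough. The last claim follows from $1/\nu_{l+1}\ge1/\nu_l+\sqrt{c_d/N}$.
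\end{proof}

\subsection{An exponential lower bound}

Let $0<\epsilon\le1$. Problem \eqref{eq:ex} has the solution $x_*=\epsilon$, with $\Lambda_*=\left[\begin{smallmatrix}1&-1\\-1&1\end{smallmatrix}\right]$. It is normalized at $x_0=0$, so Theorems~\ref{th:main} and~\ref{th:exact} both apply to it.

By \eqref{eq:newton}, the $(1,1)$ entry of $\Lambda$ stays equal to $1$. Identify each row $(t_1,t_2)$ of $F$ with the complex number $t_2+\ii t_1$, and write
\begin{equation}\label{eq:coords}
\Lambda=\begin{bmatrix}1&-\phi\\-\phi&\phi^2+\lambda\end{bmatrix},\qquad F=\begin{bmatrix}(\phi+a+\ii b)v\\ v\end{bmatrix},\q\quad y:=|v|^2,\qquad e:=\epsilon/y,
\end{equation}
where $v$ is complex and the other quantities are real. Initially $\phi=a=0$ and $\lambda=b=y=1$. At the solution, $\phi=e=1$. We call an iterate \emph{early} if
\[
0\le\phi\le\tfrac1{20},\qquad e\le\tfrac1{20},\qquad0\le a\le2e,\qquad b>0 .
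\]

The idea of the proof is that $\lambda=\det\Lambda$ is already tiny when $\phi$ starts to move. Increasing $\phi$ by $\eta$ takes $\eta^2$ from $\lambda$ and returns only $a\eta$, so the average step is not much larger than $a$. Long steps can increase $a$, but only at the expense of $\lambda$. This exchange is recorded by the potential
\[
\Psi:=a+\frac\lambda\gamma,\qquad\text{where}\quad\gamma:=a+\frac{2e(1-\phi)}{1-e}.
\]
The following lemma is proved in Appendix~\ref{app:B}.

\begin{lemma}\label{lem:ex}
Consider an admissible step from an early iterate, and let $p:=\alpha(1-e)/2$ and $\eta:=\phi_+-\phi$. Then
\begin{enumerate}
\item[(i)] $0<\eta\le4.2\,pe$ \ and \ $0\le a_+\le2e_+$;
\item[(ii)] $0<b_+\le(1-p)b$, \ $\sqrt{y_+}\ge(1-p)\sqrt y$, \ and \ $b_+^2/e_+\le b^2/e$;
\item[(iii)] $e_+\le\min\{4e,\ e+4(\eta+b)\}$;
\item[(iv)] $\lambda_+\le(1-p)\lambda+a\eta-\eta^2$;
\item[(v)] $\Psi_+\le\Psi+b+3b^2/e$;
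\item[(vi)] $x+z\le0.3\,\epsilon$.
\end{enumerate}
\end{lemma}

\begin{theorem}\label{th:lower}
Apply SQP with $\theta=1$ to \eqref{eq:ex}, starting from $(0,I,I)$. For every sequence of admissible steps and every $j\le\epsilon^{-1/5}/2000$, we have $x_j\le0.3\,x_*$, and $C(x_j)$ has an eigenvalue less than $-\epsilon/3$.
\end{theorem}

\begin{proof}
Testing $C(x_j)$ on the vector $(1,-1)/\sqrt2$ shows that the first claim implies the second. Let $\delta:=\epsilon^{1/5}$. We may assume that $\delta\le1/2000$, since otherwise only $j=0$ is involved.

Let $J\ge1$ be the first index with $\max\{\phi_J,e_J\}>\frac1{20}$. By (i) and (ii), all earlier iterates are early. By (vi), $x_j\le0.3\epsilon$ for all $j\le J$. It therefore suffices to prove that $J\ge1/(2000\delta)$, and we may assume that $J\le1/\delta$. Let $k$ be the first index with $e_k\ge\delta$, or $k:=J$ if there is none before $J$. Note that $k\ge1$.

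\smallskip\noindent\underline{\textbf{Iterations before $k$.}} For $j<k$, part (i) gives $\eta_j\le2.1\delta$ and $a_j\eta_j\le9\delta^2p_j$. By (ii), (iv), and induction,
\[
b_j\le\sqrt{y_j},\qquad\lambda_j\le\sqrt{y_j}+9\delta^2\qquad(j\le k).
\]
Also $\phi_k\le2.1J\delta$, and $e_k\le4\delta$ by (iii). If $k=J$, these two bounds give $\frac1{20}<4J\delta$, and we are done.

\smallskip\noindent\underline{\textbf{Iterations from $k$ to $J$.}} Suppose that $k<J$. Then $y_k=\epsilon/e_k\le\delta^4$ and $\gamma_k\ge1.9\delta$, so
\[
b_k\le\delta^2,\qquad\lambda_k\le10\delta^2,\qquad\Psi_k\le8\delta+10\delta/1.9\le14\delta .
\]
For $k\le j<J$, part (ii) gives $b_j\le\delta^2$ and $b_j^2/e_j\le\delta^3$. Hence (v) gives
\[
a_j\le\Psi_j\le14\delta+4J\delta^2\le18\delta .
\]
Let $S:=\sum_{j=k}^{J-1}\eta_j$. Summing (iv) and using $\lambda_J>0$ and the Cauchy--Schwarz inequality, we find that
\[
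S^2\le J\sum_{j=k}^{J-1}\eta_j^2\le J(10\delta^2+18\delta S).
\]
Thus $S\le19J\delta$. It follows that $\phi_J\le22J\delta$ and, by (iii), that $e_J\le4\delta+4S+4J\delta^2\le84J\delta$. One of these two numbers exceeds $\frac1{20}$, so $J>1/(1680\delta)$.
\end{proof}

\begin{remark}
Dividing the constraint and the objective of \eqref{eq:ex} by $\epsilon$, and rescaling $x$, gives the fixed problem with $\epsilon=1$. Theorem~\ref{th:lower} therefore also says that, on this single problem, the exact Hessian needs $\Omega(t^{2/5})$ iterations from $(0,tI,I)$ to reduce the constraint violation to $1/3$. The doubled Hessian needs $O(\log^2t)$ as $t\to\infty$.
\end{remark}

\section{Conclusion}

For convex quadratic semidefinite programs, the squared-variable formulation can be solved by SQP in a polynomial number of iterations, provided that the slack block of the Hessian is doubled. With the exact Hessian, admissible steps can require exponentially many iterations, however they are chosen.

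Several questions remain. The upper bound does not cover nonconvex problems, and it uses short steps whose practical performance we have not tested. The lower bound assumes a common step length for $(x,F)$ and $\Lambda$, and it uses the curvature of the semidefinite cone. It does not decide the complexity of the exact-Hessian method for linear programming.

\appendix

\section{Proof of Lemma~\ref{lem:kappa}}\label{app:A}

\begin{proof}
We omit the index $j$ and use the notation of Lemma~\ref{lem:shift}. All $O(\cdot)$ constants are absolute. By Lemma~\ref{lem:inv}(b), the three numbers $\nu s(0,j)$, $s(j,*)$, and $\ip\Lambda{R_{0j}}$ are $O(d\nu)$.

The Frobenius norm of a positive semidefinite matrix is at most its trace. Applying this to each term of $Y$ and $P$, and using \eqref{eq:dom}, we get
\begin{align*}
\fro{\Lambda^{1/2}Y\Lambda^{1/2}}&\le\ip\Lambda{R_{0j}}+\nu s(0,j)+s(j,*)=O(d\nu),\\
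\fro{\Lambda^{-1/2}P\Lambda^{-1/2}}&\le\tfrac2\nu\big(\nu s(0,j)+s(j,*)\big)=O(d).
\end{align*}

Next we bound $\ell$. We have $|x_0-x|_{\nu I}^2\le\nu s(0,j)$ and $|x_*-x|_{\Lambda_*}^2\le s(j,*)$, and also
\[
|u|_\Lambda\le\nu|x_0-x|_\Lambda+\nu|x-x_*|_\Lambda=O(\sqrt{d\nu}).
\]
By Lemma~\ref{lem:inv}(c), both $\nu I$ and $\Lambda_*$ are at most $486d\Lambda$. Hence \eqref{eq:cs} and Lemma~\ref{lem:inv}(d) give
\[
|\ell(w)|\le O(d\sqrt\nu)\,|w|_\Lambda\qquad\text{for all }w.
\]

The matrix $V:=\Lambda^{1/2}X\Lambda^{1/2}$ has the same eigenvalues as $F^\top\Lambda F$, so $\frac12\nu I\preceq V\preceq2\nu I$. By \eqref{eq:newton} with $\theta=2$,
\[
\Lambda^{1/2}\Delta=-\tfrac12(I+E)\Lambda^{1/2}F,\qquad\Lambda^{1/2}W\Lambda^{1/2}=-V-\tfrac12(EV+VE).
\]
Since $\tr(VE^2)\ge\frac12\nu\fro E^2$, the bounds on $Y$ and $P$ imply that
\[
\ip{\Gamma+P}{W+Y}\le-\tfrac12\nu\fro E^2+O(d\nu)\fro E+O(d^2\nu).
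\]
We now apply Lemma~\ref{lem:shift} and the inequality $H[w,w]\ge2|w|_\Lambda^2$, with $w=z+u$, to obtain
\[
\tfrac12\nu\fro E^2+2|w|_\Lambda^2\le O(d\nu)\fro E+O(d\sqrt\nu)\,|w|_\Lambda+O(d^2\nu).
\]
Therefore $\fro E=O(d)$ and $|w|_\Lambda=O(d\sqrt\nu)$. Finally,
\[
\ip\Lambda{Q[z]}\le(|w|_\Lambda+|u|_\Lambda)^2=O(d^2\nu),\qquad\ip\Lambda{\Delta\Delta^\top}=\tfrac14\tr\big(V(I+E)^2\big)=O(d^2\nu),
\]
so $\kappa=O(d)$.
\end{proof}

\section{Proof of Lemma~\ref{lem:ex}}\label{app:B}

\begin{proof}
\underline{\textbf{The step in the coordinates \eqref{eq:coords}.}} Write
\[
\Gamma=\begin{bmatrix}0&-\dot\phi\\-\dot\phi&\dot\lambda+2\phi\dot\phi\end{bmatrix},
\]
and denote the rows of $\Delta$ by $\Delta_1$ and $\Delta_2=(\beta_1+\ii\beta_2)v$. Take the first row of $\Lambda\Delta+(\Lambda+\Gamma)F=0$, and the second row plus $\phi$ times the first. They give
\[
\Delta_1=\phi\Delta_2+(\dot\phi-a-\ii b)v,\qquad\dot\lambda=-\lambda(1+\beta_1)+a\dot\phi,\qquad\lambda\beta_2=b\dot\phi .
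\]
The $(2,2)$, $(1,2)$, and $(1,1)$ entries of $C(x+z)=X+W$ give, in turn,
\begin{equation}\label{eq:entries}
\beta_1=\frac{e-1}2,\qquad\dot\phi+a\beta_1+b\beta_2=e(1-\phi),\qquad\frac{x+z}y=e(2\phi-\phi^2)-a^2-b^2+2a\dot\phi .
\end{equation}
We have $p=-\alpha\beta_1$ and $\eta=\alpha\dot\phi$. Put $q:=1-p$ and $\omega:=\alpha\beta_2=\eta b/\lambda$. The second equation in \eqref{eq:entries} becomes
\begin{equation}\label{eq:eta}
\eta+b\omega=\eta\,(1+b^2/\lambda)=p\gamma .
\end{equation}
With $A:=(1-\alpha)a+p\eta$ and $B:=(1-\alpha-\eta^2/\lambda)\,b$, the new iterate satisfies $v_+=(q+\ii\omega)v$ and $(a_++\ii b_+)v_+=(A+\ii B)v$. Hence
\begin{equation}\label{eq:rec}
\begin{gathered}
e_+=\frac e{q^2+\omega^2},\qquad a_+=\frac{Aq+B\omega}{q^2+\omega^2},\qquad b_+=\frac{Bq-A\omega}{q^2+\omega^2},\\
\lambda_+=(1-\alpha+p)\lambda+a\eta-\eta^2 .
\end{gathered}
\end{equation}

\noindent\underline{\textbf{Consequences of admissibility.}} The eigenvalues of $E$ have product $\det\Gamma/\det\Lambda=-\dot\phi^2/\lambda$, so we may denote them by $t_1\ge0\ge t_2$. By \eqref{eq:update}, admissibility means that $\alpha t_1<1-\alpha$ and $-\alpha t_2<1$. Therefore
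\begin{equation}\label{eq:adm}
\eta^2\le(1-\alpha)\lambda,\qquad\lambda_+=(1+\alpha t_1)(1+\alpha t_2)\lambda\le2\lambda .
\end{equation}
Also $b_+>0$, because $\det F=by$ does not vanish along the step.

Let $g:=\gamma-a$ and $\rho:=1+\omega^2/q^2$. Since the iterate is early,
\[
1.9e\le g\le\gamma\le4.2e,\qquad2p\le\alpha\le2.2p,\qquad q\ge\tfrac12,\qquad1-\alpha\le q^2,\qquad1-\alpha+p\le q .
\]
By \eqref{eq:eta}, the numbers $\eta$, $\omega$, and $A$ are positive. By \eqref{eq:adm}, $0\le B\le q^2b$ and $\rho\le1+b^2/\lambda$.

\smallskip\noindent\underline{\textbf{Proof of (i)--(iv) and (vi).}} From \eqref{eq:eta} we have $\eta\le p\gamma\le4.2pe$, and
\[
0\le Aq+B\omega\le(1-\alpha)a+\eta+b\omega=(1-\alpha+p)a+\alpha e(1-\phi)\le2e .
\]
Together with \eqref{eq:rec}, this proves (i). Part (ii) follows from $b_+\le qb/\rho$ and $y_+=\rho q^2y$.

For (iii), note that $e_+\le e/q^2\le4e$. If $\omega\ge1$, then $e_+\le e$. Otherwise $e_+-e\le6pe\le4p\gamma\le4(\eta+b)$, by \eqref{eq:eta}.

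Part (iv) is immediate from \eqref{eq:rec}. For (vi), the second equation in \eqref{eq:entries} gives $\dot\phi\le e+a/2$. The third then gives $x+z\le\epsilon(2\phi+2a)\le0.3\epsilon$.

\smallskip\noindent\underline{\textbf{Proof of (v).}} We first bound $\gamma_+$ from below. Part (i) gives $\eta\le p(1-\phi)$, so $1-\phi_+\ge q(1-\phi)$. Since $e_+=e/(\rho q^2)$, we also have
\[
0<1-e_+\le1-e/\rho\le(1-e)(2-1/\rho).
\]
It follows that $(2\rho-1)g_+\ge g/q\ge(1+p)g$. By \eqref{eq:rec}, $(2\rho-1)a_+\ge\rho a_+\ge(1-\alpha)a$. Since $(\alpha-p)a\le2.4pe\le2pg$, adding these inequalities yields
\[
(1+2b^2/\lambda)\,\gamma_+\ge(2\rho-1)\gamma_+\ge(1-\alpha)a+(1+p)g\ge q\gamma .
\]
Using \eqref{eq:eta} and \eqref{eq:adm}, we deduce that
\[
\frac{\lambda_+}{\gamma_+}\le\frac{\lambda_+}q\Big(\frac p\eta+\frac{b^2}{\lambda\gamma}\Big)\le\frac{p\lambda_+}{q\eta}+\frac{4b^2}\gamma .
\]
Furthermore, $a_+\le A/q+B/(2q)\le A/q+b$. The terms $\pm p\eta$ cancel in the combination
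\[
A+\frac{p\lambda_+}\eta=(1-\alpha+p)\Big(a+\frac{p\lambda}\eta\Big)\le q\Big(a+\frac{\lambda+b^2}\gamma\Big).
\]
Therefore $\Psi_+\le\Psi+b+5b^2/\gamma\le\Psi+b+3b^2/e$.
\end{proof}

\end{document}
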